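\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\p}{\partial}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Growth error bounds by a single minimization]
{On deriving growth error bound conditions by a single minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof that the Kurdyka-{\L}ojasiewicz condition implies the
growth error bound condition in Hilbert spaces. The proof minimizes one function with a smooth
penalty and reads off a subgradient at the minimizer. It needs no flow, no iteration, no
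Ekeland-type principle and no nonsmooth sum rule. We first treat convex functions and then weakly
lower semi-continuous nonconvex functions, recovering both theorems of Jin with the factor $2$
replaced by the optimal factor $1$. Finally we derive Jin's growth error bound for definable
functions from an explicit formula.
\end{abstract}

\maketitle

\section{\bf Introduction}

Let $X$ be a real Hilbert space and let $f: X \to (-\infty,\infty]$ be proper and lower
semi-continuous. Convergence rates of methods for the problem $\min_{x\in X} f(x)$ often rest on
one of two local conditions. To state them, fix $\bar x\in \dom(f)$ and put
$$
f_* := f(\bar x), \qquad S := \{x\in X: f(x)\le f_*\},
$$
so that $S$ is the solution set when $\bar x$ is a minimizer. We write $B_r(\bar x)$ for the open
ball and $d(x,A):=\inf_{y\in A}\|x-y\|$, with $d(x,\emptyset)=\infty$. For $\eta\in(0,\infty]$, let
${\mathcal K}(0,\eta)$ consist of the concave functions $\varphi\in C[0,\eta)\cap C^1(0,\eta)$ with
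$\varphi(0)=0$ and $\varphi'>0$. Given such a $\varphi$, the growth error bound condition asks that
\begin{align}\label{GEB}
d(x,S)\le \varphi(f(x)-f_*)
\end{align}
for all $x$ near $\bar x$ with $f_*\le f(x)<f_*+\eta$. The Kurdyka-{\L}ojasiewicz (KL) condition
asks that
\begin{align}\label{KL}
\varphi'(f(x)-f_*)\, d(0,\hat\p f(x))\ge 1, \quad
\forall x\in B_r(\bar x)\cap\{f_*<f<f_*+\eta\}.
\end{align}
Here $\hat\p f(x)$ is the Fr\'echet subdifferential, the set of $\xi\in X$ such that
$$
f(y)\ge f(x)+\langle \xi,y-x\rangle+o(\|y-x\|) \quad \mbox{as } y\to x.
$$

For convex $f$, Bolte, Nguyen, Peypouquet and Suter \cite[Theorem 5]{BNPS2017} derived
(\ref{GEB}) from (\ref{KL}) by following the subgradient flow. Jin \cite{J2023} replaced the flow
by the proximal point algorithm. His main result is (\ref{GEB}) with $2\varphi$ in place of
$\varphi$, on the whole ball $B_r(\bar x)$ for convex $f$ \cite[Theorem 2.1]{J2023}, and with
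smaller $r$ and $\eta$ for weakly lower semi-continuous $f$ \cite[Theorem 2.4]{J2023}. His proof
keeps the iterates in the ball, bounds the length of the sequence, identifies its limit, and
sends the step-size to zero.

The shortest proofs we know of go through Ekeland's variational principle, see
\cite{AC2004,AC2017,DIL2021,I2000,LDZ2024} and the unified account of Cuong and Kruger
\cite{CK2022}. The principle produces a point where the metric slope is small. A chain rule takes
care of $\varphi$, and a further theorem converts the small slope into a small subgradient: the
convex sum rule for convex $f$, and the fuzzy sum rule in general. This yields (\ref{GEB}) on
$B_{r/2}(\bar x)$, even for norm lower semi-continuous functions on Asplund spaces
\cite[Theorems 3.2 and 4.1]{CK2022}. For power growth at a strict local minimizer,
Dom\'inguez Corella and L\^e \cite{DL2024} avoid the fuzzy sum rule by using Stegall's variational
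principle.

In this paper we will show that none of these tools is needed under the hypotheses of
\cite{J2023}. Write $[t]_+:=\max\{t,0\}$. If (\ref{GEB}) fails at $x$ by an amount $\ep>0$, we
minimize
$$
\varphi([f(y)-f_*]_+)+\sqrt{\ep^2+\|y-x\|^2} \quad \mbox{over } \{y: f(y)\le f(x)\}.
$$
The minimizer is too close to $x$ to lie in $S$. Since the penalty is smooth and its gradient has
norm less than $1$, the KL inequality fails there. Section 2 carries this out, using only the
weak compactness of balls and the most basic properties of convex functions. The subgradient we
obtain is a positive multiple of the displacement from the minimizer to $x$, and this gives the
whole ball in the convex case at no extra cost.

The estimates themselves are known, as recalled above; our contribution is the proof. Composing
$f$ with $\varphi$ is the change of function of \cite{AC2017}, and the tangent line inequality by
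which we undo it is used for powers in \cite[Lemma 2.6]{DL2024}. Producing subgradients by smooth
perturbations is the idea behind \cite{BP1987}. The smoothed norm is a standard test function for
viscosity solutions \cite{BCD1997}, and our argument can be read as a comparison principle for the
eikonal equation.

In Section 3, which is independent of Section 2, we will also shorten the proof of the growth
error bound for definable functions \cite[Theorem 3.5]{J2023}. We do not revisit the application
to the heavy ball method given in that paper.

\section{\bf From KL condition to growth error bound condition}

We begin with the step common to the convex and nonconvex cases: a point that violates the error
bound has a nearby point that violates the KL inequality. We normalize $f_*=0$ and write
$f_+(y):=[f(y)]_+$. Weak lower semi-continuity is needed only along sequences.

\begin{lemma}\label{lem}
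Let $f:X\to(-\infty,\infty]$ be weakly lower semi-continuous with $S:=\{f\le 0\}\ne\emptyset$, and
let $\varphi\in{\mathcal K}(0,\eta)$. If $0\le f(x)<\eta$ and $d(x,S)>\varphi(f(x))$, then there
exist $z\in X$ and $\tau>0$ such that, with $\xi:=(x-z)/\tau$,
$$
\|z-x\|<d(x,S), \quad 0<f(z)\le f(x), \quad \xi\in\hat\p f(z), \quad \varphi'(f(z))\|\xi\|<1.
$$
\end{lemma}

\begin{proof}
Let
$$
\ep:=d(x,S)-\varphi(f(x))>0, \qquad p(y):=\sqrt{\ep^2+\|y-x\|^2}.
$$
On the weakly closed set $C:=\{f\le f(x)\}$ the function $\varphi\circ f_+ +p$ is coercive. It is
also weakly lower semi-continuous, because $\varphi$ is continuous and increasing. Hence it has a
minimizer $z\in C$. Comparing $z$ with $x$ gives
$$
\|z-x\|<p(z)\le \varphi(f(x))+p(x)=d(x,S).
$$
Thus $z\notin S$, so $0<f(z)\le f(x)$ and $a:=\varphi'(f(z))>0$ is well defined.

For $y\in C$, the minimality of $z$ gives $p(z)-p(y)\le\varphi(f_+(y))-\varphi(f(z))$. By the
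concavity of $\varphi$ it follows that
\begin{align}\label{key}
p(z)-p(y)\le a\,(f_+(y)-f(z)).
\end{align}
In particular (\ref{key}) holds for $y=x$. It then holds for $y\notin C$ too, since in that case
$p(y)\ge p(x)$ and $f_+(y)\ge f_+(x)$. As $S$ is closed, $f_+=f$ near $z$. Expanding the smooth
function $p$ in (\ref{key}) we obtain
$$
a\,(f(y)-f(z))\ge \frac{\langle x-z,y-z\rangle}{p(z)}+o(\|y-z\|) \quad\mbox{as } y\to z.
$$
With $\tau:=a\,p(z)$ this says that $\xi\in\hat\p f(z)$. Finally $a\|\xi\|=\|x-z\|/p(z)<1$.
\end{proof}

It remains only to check that $z$ lies in the ball where (\ref{KL}) is assumed. We do this first
for a proper, lower semi-continuous, convex function. Such a function is weakly lower
semi-continuous, since closed convex sets are weakly closed. Its Fr\'echet subdifferential is the
convex subdifferential $\p f$, since its difference quotients are monotone. The next result
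therefore contains \cite[Theorem 2.1]{J2023}.

\begin{theorem}\label{thm1}
Let $f:X\to(-\infty,\infty]$ be proper, lower semi-continuous and convex, let
$\bar x\in S:=\arg\min f$, and let $f_*:=f(\bar x)$. If (\ref{KL}) holds for some $r>0$,
$\eta\in(0,\infty]$ and $\varphi\in{\mathcal K}(0,\eta)$, then
$$
d(x,S)\le\varphi(f(x)-f_*), \quad \forall x\in B_r(\bar x)\cap\{f_*\le f<f_*+\eta\}.
$$
\end{theorem}

\begin{proof}
We may assume $f_*=0$. Suppose the estimate fails at such an $x$, and take $z$, $\tau$, $\xi$ from
Lemma \ref{lem}. Since $\xi\in\p f(z)$, we have
$$
\langle x-z,z-\bar x\rangle=\tau\langle\xi,z-\bar x\rangle\ge\tau\,(f(z)-f(\bar x))>0.
$$
Expanding $\|(x-z)+(z-\bar x)\|^2$ gives $\|z-\bar x\|\le\|x-\bar x\|<r$. So (\ref{KL}) applies at
$z$, contradicting $\varphi'(f(z))\|\xi\|<1$.
\end{proof}

Next we drop convexity and locate $z$ by the triangle inequality. This gives
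\cite[Theorem 2.4]{J2023}, with the explicit radius $r/2$ and with $\eta$ unchanged.

\begin{theorem}\label{thm2}
Let $f:X\to(-\infty,\infty]$ be proper and weakly lower semi-continuous, let $\bar x\in\dom(f)$,
and let $f_*:=f(\bar x)$ and $S:=\{f\le f_*\}$. If (\ref{KL}) holds for some $r>0$,
$\eta\in(0,\infty]$ and $\varphi\in{\mathcal K}(0,\eta)$, then
$$
d(x,S)\le\varphi(f(x)-f_*), \quad \forall x\in B_{r/2}(\bar x)\cap\{f_*\le f<f_*+\eta\}.
$$
\end{theorem}

\begin{proof}
Again assume $f_*=0$. If the estimate fails at such an $x$, the point $z$ from Lemma \ref{lem}
satisfies
$$
\|z-\bar x\|<d(x,S)+\|x-\bar x\|\le 2\|x-\bar x\|<r.
$$
So (\ref{KL}) applies at $z$, contradicting $\varphi'(f(z))\|\xi\|<1$.
\end{proof}

\begin{remark}
The example $f(x)=|x|$ on $\RR$, with $\bar x=0$ and $\varphi(t)=t$, shows that the factor $1$ in
both theorems is optimal. The radius in Theorem \ref{thm2} is optimal as well. For $0<\delta<r$ let
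$$
f(x):=\min\{|x|,\ \delta+[r-x]_+\}, \qquad \bar x=0,
$$
so that $S=\{0\}$. For $0<|x|<r$ we have $|f'(x)|=1$, except at the concave corner
$x=(r+\delta)/2$, where $\hat\p f(x)=\emptyset$. Thus (\ref{KL}) holds with $\varphi(t)=t$ and
$\eta=\infty$. However $f(x)<x=d(x,S)$ for $(r+\delta)/2<x<r$, and $\delta$ is arbitrarily small.
\end{remark}

\begin{remark}
Inserting $p(y)-p(z)\le (p(y)^2-p(z)^2)/(2p(z))$ into (\ref{key}) shows that
$$
z\in\arg\min_{y\in X}\left\{f_+(y)+\frac{1}{2\tau}\|y-x\|^2\right\}.
$$
So $z$ is one step from $x$ of the proximal point algorithm used in \cite{J2023}. The penalty $p$
selects a step-size for which that one step suffices.
\end{remark}

\section{\bf An explicit growth error bound for definable functions}

Fix an o-minimal structure on the real field, see \cite{DM1996}. We will use only the closure
properties that follow directly from its axioms: semi-algebraic sets are definable, and so is every
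set described by a first order formula in definable sets. In particular, the pointwise supremum
and infimum of a definable family of functions are definable.

In \cite{J2023} the growth error bound for definable functions is reduced to a {\L}ojasiewicz type
inequality \cite[Proposition 3.4]{J2023}, which is proved by the monotonicity lemma and a sequence
of case distinctions. We keep the reduction and prove the inequality by writing down $\varphi$.
The construction by an infimum of affine functions is borrowed from the theory of variational
source conditions, see Flemming \cite{F2017}. We add a strictly convex term in order to make
$\varphi$ differentiable.

\begin{proposition}\label{prop}
Let $K\subset\RR^n$ be nonempty and compact, let $g:K\to[0,\infty)$ be continuous, and let
$h:K\to[0,\infty]$ be lower semi-continuous. If $g$ vanishes wherever $h$ does, then there is
$\varphi\in{\mathcal K}(0,\infty)$ such that
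$$
g(x)\le\varphi(h(x)), \quad \forall x\in\dom(h).
$$
If $K$, $g$ and $h$ are definable, then $\varphi$ can be taken definable.
\end{proposition}

\begin{proof}
For $\la>0$ and $t\ge 0$ let
$$
D(\la):=\sup_{x\in K}\,[g(x)-\la h(x)]_+, \qquad
\varphi(t):=\inf_{\la>0}\left\{\la t+D(\la)+\frac1\la\right\}.
$$
Then $g\le\varphi\circ h$ on $\dom(h)$, and $\varphi$ is definable if the data are. We check that
$\varphi\in{\mathcal K}(0,\infty)$.

The function $D$ is convex with values in $[0,M]$, where $M:=\max_K g$, and so it is continuous.
For $\delta>0$, the function $h$ is positive on the compact set $\{g\ge\delta\}$, hence bounded
below there by some $m>0$. Thus $D(\la)\le\delta$ for $\la>M/m$, which shows $\varphi(0)=0$. As an
infimum of affine functions, $\varphi$ is concave and upper semi-continuous. Being also finite and
nonnegative, it is continuous on $[0,\infty)$.

For $t>0$ the expression in braces is strictly convex in $\la$ and tends to $\infty$ at both ends
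of $(0,\infty)$. It therefore has a unique minimizer $\la_t$, and
$1/\varphi(t)\le\la_t\le\varphi(t)/t$. As $s\to t$, the numbers $\la_s$ stay in a compact subset of
$(0,\infty)$ and each cluster point is a minimizer for $t$. Hence $\la_s\to\la_t$. By the
definition of $\varphi$,
$$
\la_s(s-t)\le\varphi(s)-\varphi(t)\le\la_t(s-t).
$$
Consequently $\varphi'(t)=\la_t$, which is positive and continuous.
\end{proof}

We now obtain \cite[Theorem 3.5]{J2023}. The definability of $f$ serves only to make $\varphi$
definable.

\begin{theorem}\label{thm3}
Let $f:\RR^n\to(-\infty,\infty]$ be lower semi-continuous, and suppose that
$S:=\{f\le\gamma\}$ is nonempty for a given $\gamma\in\RR$. For every $\bar x\in\RR^n$ and $r>0$
there is $\varphi\in{\mathcal K}(0,\infty)$, definable if $f$ is, such that
$$
d(x,S)\le\varphi([f(x)-\gamma]_+), \quad \forall x\in B_r(\bar x)\cap\dom(f).
$$
\end{theorem}

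\begin{proof}
Apply Proposition \ref{prop} on $K:=\overline{B_r(\bar x)}$ to the continuous function
$g:=d(\cdot,S)$ and the lower semi-continuous function $h:=[f-\gamma]_+$. Both vanish exactly on
$S$, and both are definable if $f$ is.
\end{proof}

\end{document}
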